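# One-Shot Vector Precoding for Gaussian MIMO Broadcast Channels: A Load Threshold for High-SNR Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector precoder acts on one symbol vector at a time, while its users encode and decode independently. We determine when such one-shot precoding can match dirty paper coding (DPC). The channel is i.i.d. Rayleigh and perfectly known. The numbers of users and antennas grow at a fixed ratio $\alpha$, after which the signal-to-noise ratio (SNR) grows. The additive gap in spectral efficiency between DPC and the best one-shot scheme is shown to vanish if and only if $\alpha\ge1$.

For $\alpha>1$, regularized vector perturbation over the cubic lattice has a gap that decays exponentially in a power of the SNR. For $\alpha=1$, an explicit non-lattice relaxation achieves $\log(1+\mathrm{SNR})-1$ nats per antenna, which is within $O(\mathrm{SNR}^{-1/2})$ of DPC. For $\alpha<1$, every one-shot scheme has a gap bounded away from zero. At small loads, the high-SNR gain over linear zero-forcing is at most $\exp(-c\alpha^{-1/3})$, whereas DPC gains about $\alpha^2/2$.

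Both constructions use continuous input alphabets, and neither is claimed to be computationally efficient. The proofs do not use the replica method.

## 1 Introduction

The capacity region of the multiple-input multiple-output (MIMO) Gaussian broadcast channel is achieved by DPC [2], [3], in which a user's codeword is chosen with knowledge of the interference. Vector precoding separates these two tasks. The users' encoders ignore each other, and a memoryless device maps their current symbols to a transmit vector. Examples are Tomlinson-Harashima precoding (THP), vector perturbation [4], its minimum-mean-squared-error (MMSE) version [5], and general alphabet relaxation [6].

Zaidel, Müller, Moustakas and de Miguel [1] used replica calculations to evaluate the large-system spectral efficiency of lattice and convex relaxations of QPSK. Both stay several dB away from DPC, and the best choice of input distribution and relaxation is left open. They also observed numerically that unit load is special. There, their predicted energy penalty of $7.0744$ dB almost meets the sphere bound of Ryan et al. [7], which is $7.0697$ dB.

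The sphere bound limits performance from one side only. It yields upper bounds and estimates for the rate of vector perturbation [8], [9], while the large-system analysis of joint user selection and precoding in [10] again relies on replicas. Stojnic, Vikalo and Hassibi [11] report asymptotic optimality of vector perturbation for large square systems and for far more users than antennas. To our knowledge, their results concern the leading-order growth of the rate and do not control the additive gap.

The closest earlier result is due to Avner, Zaidel and Shamai [12]. They attain the high-SNR power offset of DPC by extending vector perturbation over infinitely many time instants. Scalar lattices also achieve capacity if the coded symbols are shaped according to the interference [13]. In both cases the one-shot separation is given up. On the converse side, the offset between DPC and zero-forcing (ZF) is known [14], and ZF is nearly optimal among symbol-level precoders for large QAM constellations with conventional decision regions [15]. These results do not constrain general relaxations.

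In this paper we show that one-shot precoding attains the power offset of DPC exactly when there are at least as many users as antennas. In that regime a large number of users replaces the time extension of [12]. Below unit load, no choice of alphabets, front-end or selection rule closes the gap.

Section 2 gives the model, and Section 3 states the threshold and outlines the argument. Sections 4, 5 and 6 treat loads above, at and below one. Section 7 compares spectral efficiencies, and Section 8 concludes. Proofs are in the appendices.

## 2 System Model

Consider the channel
$$
\mathbf r=\mathbf H\mathbf t+\mathbf n ,
$$
with $K$ single-antenna users and $N=\lceil K/\alpha\rceil$ transmit antennas. The $K\times N$ matrix $\mathbf H$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries and is known to all terminals. The noise is $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$. The power per user is one, so the SNR is $s=1/\sigma^2$. Logarithms are natural, and $h_b$ is the binary entropy function.

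A *one-shot scheme* specifies, for every $\mathbf H$:

- independent symbols $u_1,\dots,u_K$, with arbitrary laws on standard Borel alphabets;
- a possibly randomized map $\mathbf u\mapsto\mathbf t$ with $E\|\mathbf t\|^2\le K$.

As in [1], performance is measured by the rate of independent random codebooks with single-user decoding,
$$
R(\mathbf H)=\frac1K\sum_{k=1}^K \mathrm I(u_k;r_k),
$$
computed for fixed $\mathbf H$. The class includes linear precoding, THP and every alphabet relaxation, together with channel-dependent scheduling and power control. The best spectral efficiency per antenna is
$$
C^{\rm os}(\alpha,s)=\alpha\limsup_{K\to\infty}\ \sup_{\text{schemes}}E\,R(\mathbf H).
$$
A sequence of schemes *achieves* $C$ if $\alpha\liminf_K E\,R(\mathbf H)\ge C$.

The limiting sum capacity per antenna is (see [1], [16])
$$
C^{\rm dpc}(\alpha,s)=\lim_{K\to\infty}\frac1N\log\det(\mathbf I+s\mathbf H\mathbf H^\dagger).
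$$
The Marčenko-Pastur law gives, as $s\to\infty$,
$$
C^{\rm dpc}(\alpha,s)=\begin{cases}\alpha\log s-\alpha-(1-\alpha)\log(1-\alpha)+o(1),&\alpha<1,\\ \log s-1+2s^{-1/2}+O(s^{-1}),&\alpha=1,\\ \log s+O(1),&\alpha>1.\end{cases}\tag{1}
$$
We study the gap $\Delta(\alpha,s)=C^{\rm dpc}(\alpha,s)-C^{\rm os}(\alpha,s)\ge0$.

## 3 Outline of the Analysis

**Proposition 3.1.** *For fixed $\alpha>0$, $\lim_{s\to\infty}\Delta(\alpha,s)=0$ if and only if $\alpha\ge1$.*

*Proof.* Combine Propositions 4.1, 5.2 and 6.1 below. ∎

Achievability is a covering problem. An ellipsoid of essentially the smallest possible volume must come close to some representative of a typical data vector. A second moment bound shows that it contains a representative with a probability whose exponential rate is zero or very small. Gaussian concentration then turns this into an approximate covering with high probability. This combination goes back to Frieze [17].

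We use concentration in the following form [18]. If $f$ is an $L$-Lipschitz function of a standard real Gaussian vector, then
$$
\Pr(f\le Ef-\lambda)\le e^{-\lambda^2/(2L^2)}\quad(\lambda\ge0),\qquad \operatorname{Var}f\le L^2. \tag{2}
$$

The converse uses the bounded condition number of $\mathbf H\mathbf H^\dagger$ for $\alpha<1$. Redrawing the representatives of a fraction $\delta$ of the users preserves all rates and costs energy $O(\delta)$. If the relaxation offers a real choice, the redrawing carries additional information of order $\delta\log(1/\delta)$. A scheme at capacity has no room for this information. It must therefore offer no real choice, and then its outputs cannot have the correlations that capacity requires.

## 4 Lattice Precoding Above Unit Load

We use the MMSE precoder of [5]. Let $u_k$ be uniform on the unit square in $\mathbb C$, let $\mathbf A=(\mathbf I+s\mathbf H\mathbf H^\dagger)^{-1}$, and set
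$$
\mathbf x=\operatorname*{argmin}_{\tilde{\mathbf x}\in\mathbf u+\mathbb Z[j]^K}\tilde{\mathbf x}^\dagger\mathbf A\tilde{\mathbf x},\qquad \mathbf t=\gamma s\,\mathbf H^\dagger\mathbf A\mathbf x. \tag{3}
$$
The gain $\gamma=\gamma(\mathbf H)$ is chosen so that $E\|\mathbf t\|^2=K$. All $K$ users are served at once.

**Proposition 4.1.** *Let $\alpha>1$ and $\nu=\min\{1/\alpha,\,1-1/\alpha\}$. There are $c,s_0>0$, depending only on $\alpha$, such that for all $s\ge s_0$ the scheme (3) achieves*
$$
C^{\rm dpc}(\alpha,s)-\exp(-c\,s^{\nu}).
$$

*Proof.* See Appendix A. ∎

The two exponents have a simple interpretation. The squared lattice spacing at a receiver exceeds the noise power by a factor of order $s^{1/\alpha}$, and falls below the signal power by a factor of order $s^{1-1/\alpha}$. The second separation disappears at unit load, where we use a different relaxation.

## 5 A Centered Relaxation at Unit Load

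For $a>0$, define $a^*>0$ by
$$
e^{-a^2/2}+e^{-(a^*)^2/2}=1. \tag{4}
$$
This is a decreasing involution with fixed point $c_0=\sqrt{2\log2}$. The *pairs* $\{a,-a^*\}$ partition $\mathbb R\setminus\{0\}$.

Fix $a_0\in[0.55,0.65]$. For each $a\in[0.55,a_0]$, merge $\{a,-a^*\}$ with its mirror image to form the *quadruple* $\{\pm a,\pm a^*\}$. Let $v(\xi)$ be the smallest positive element of the resulting class of $\xi$.

For independent $\xi_1,\xi_2\sim\mathcal N(0,1)$, put
$$
X=\frac{\xi_1+j\xi_2}{\sqrt2},\qquad U=(v(\xi_1),v(\xi_2)).
$$
The users' symbols are i.i.d. copies of $U$. The relaxed alphabet $\mathscr B_u$ is the set of values of $X$ compatible with $U=u$. These sets are disjoint and have at most 16 points.

**Lemma 5.1.** *The parameter $a_0$ can be chosen so that the following hold.*

*(a) $E[X|U]=0$ and $\mathrm H(X|U)=1$.*

*(b) If $X'$ is any random variable such that $(U,X')$ has the law of $(U,X)$, and $\rho=E[X\overline{X'}]$, then*
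$$
\mathrm H(X|U,X')\le\sqrt{1-|\rho|^2}. \tag{5}
$$

*Proof.* See Appendix B. ∎

Let $\mathcal T(\mathbf u)$ consist of the vectors $\mathbf x\in\mathscr B_{u_1}\times\dots\times\mathscr B_{u_K}$ satisfying two conditions:

- the empirical law of $(u_k,x_k)_{k\le K}$ is within Lévy-Prokhorov distance $\delta_K$ of the law of $(U,X)$;
- $\big|\|\mathbf x\|^2/K-1\big|\le\delta_K$.

The precoder is
$$
(\mathbf t,\mathbf x)=\operatorname*{argmin}_{\|\tilde{\mathbf t}\|^2\le K,\ \tilde{\mathbf x}\in\mathcal T(\mathbf u)}\|\mathbf H\tilde{\mathbf t}-\tilde{\mathbf x}\|, \tag{6}
$$
with $\mathbf t=\mathbf x=\mathbf 0$ if $\mathcal T(\mathbf u)$ is empty. It does not depend on the SNR. Unlike the ZF precoder of [1], it searches only over typical vectors and tolerates a small residual interference.

**Proposition 5.2.** *Let $K=N$, choose $a_0$ as in Lemma 5.1, and let $\delta_K\to0$ sufficiently slowly. Then $\|\mathbf H\mathbf t-\mathbf x\|^2/K\to0$ in probability, and for every $s>0$ the scheme (6) achieves $\log(1+s)-1$. Consequently,*
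$$
\Delta(1,s)\le 2s^{-1/2}+O(s^{-1})\qquad(s\to\infty).
$$

*Proof.* See Appendix C. ∎

## 6 Lower Bounds Below Unit Load

The next two results apply to all one-shot schemes.

**Proposition 6.1.** *For every $\alpha\in(0,1)$, $\liminf_{s\to\infty}\Delta(\alpha,s)>0$.*

Linear ZF with Gaussian input achieves $C^{\rm zf}(\alpha,s)=\alpha\log(1+(1-\alpha)s)$. At small loads and high SNR, this is almost optimal.

**Proposition 6.2.** *There are absolute constants $c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $s\ge1$,*
$$
C^{\rm os}(\alpha,s)\le C^{\rm zf}(\alpha,s)+\exp(-c\,\alpha^{-1/3})+3\alpha s^{-1/2}.
$$

Both propositions are proved in Appendix D.

## 7 Spectral Efficiency Comparison

For $\alpha\le1$, THP with continuous input loses $\log(\pi e/6)\approx0.353$ nats per user at high SNR, or $1.53$ dB. Proposition 5.2 removes this loss at unit load. At $s=30$ dB it guarantees $5.908$ nats per antenna, against $5.971$ nats for DPC.

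Just below unit load, the scheme (6) can be run on $K$ of the $N$ antennas. This replaces $s$ by $\alpha s$, and (1) gives
$$
\limsup_{s\to\infty}\Delta(\alpha,s)\le h_b(\alpha).
$$
The high-SNR gap therefore closes continuously as $\alpha\uparrow1$.

At small loads, (1) gives
$$
\lim_{s\to\infty}(C^{\rm dpc}-C^{\rm zf})=-\alpha-\log(1-\alpha)=\frac{\alpha^2}2+\frac{\alpha^3}3+\cdots .
$$
By Proposition 6.2, both the lower and the upper limit of $\Delta(\alpha,s)$ lie within $\exp(-c\alpha^{-1/3})$ of this value. The optimal high-SNR gap is thus determined to all orders in $\alpha$.

## 8 Concluding Remarks

Unit load, singled out numerically in [1], is the threshold for high-SNR optimality of one-shot precoding. At and above it, the architecture can be improved all the way to the power offset of DPC. Below it a loss is unavoidable, and as $\alpha\to0$ nonlinear one-shot processing recovers a vanishing fraction of the loss of ZF.

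The exact high-SNR gap at a fixed load in $(0,1)$ remains open. So does the question of whether a polynomial-time precoder can attain a vanishing gap for $\alpha\ge1$.

## Appendix A: Proof of Proposition 4.1

### A.1 Reduction to the energy penalty

Fix $\mathbf H$ and let $D=E[\mathbf x^\dagger\mathbf A\mathbf x]/K$. Since $s\mathbf H\mathbf H^\dagger\mathbf A=\mathbf I-\mathbf A$,
$$
\mathbf e:=\mathbf r/\gamma-\mathbf x=-\mathbf A\mathbf x+\mathbf n/\gamma .
$$
The power normalization gives $K/(s\gamma^2)=E[\mathbf x^\dagger(\mathbf A-\mathbf A^2)\mathbf x]$. Hence $E\|\mathbf e\|^2=KD$.

Now $\mathrm h(u_k)=0$ and $u_k\equiv r_k/\gamma-e_k$ modulo $\mathbb Z[j]$. Reducing $e_k$ to the centered unit square does not increase its modulus, so $\mathrm h(u_k|r_k)\le\log(\pi eE|e_k|^2)$. By Jensen's inequality,
$$
R(\mathbf H)\ge-\log(\pi eD). \tag{7}
$$

Put $b=(\det\mathbf A)^{1/K}/(\pi e)$. In probability,
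$$
b\to b_\infty=\frac{e^{-C^{\rm dpc}/\alpha}}{\pi e},
$$
which is of order $s^{-1/\alpha}$ by (1). It remains to show that $D$ is not much larger than $b$.

### A.2 The second moment

The ellipsoid $\mathcal E=\{\mathbf x:\mathbf x^\dagger\mathbf A\mathbf x\le Kb\}$ has volume $(K/e)^K/K!=e^{-o(K)}$. The number of points of $\mathbf u+\mathbb Z[j]^K$ in $\mathcal E$ has mean $\operatorname{vol}\mathcal E$ and second moment $\sum_{\mathbf z}\operatorname{vol}(\mathcal E\cap(\mathcal E+\mathbf z))$.

By the parallelogram law, $\mathcal E\cap(\mathcal E+\mathbf z)$ lies in the $\mathbf A$-ball about $\mathbf z/2$ of squared radius $Kb-\mathbf z^\dagger\mathbf A\mathbf z/4$. The Cauchy-Schwarz inequality therefore gives
$$
\Pr_{\mathbf u}(\mathbf x^\dagger\mathbf A\mathbf x\le Kb)\ge\frac{\operatorname{vol}\mathcal E}{S},\qquad S=\sum_{\mathbf z\in\mathbb Z[j]^K}\Big(1-\frac{\mathbf z^\dagger\mathbf A\mathbf z}{4Kb}\Big)_+^K. \tag{8}
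$$

As in [19], we bound the lattice sum by a theta series. The decreasing function $\theta(\tau)=\sum_{z\in\mathbb Z[j]}e^{-\tau|z|^2}$ satisfies
$$
\theta(\tau)=\frac\pi\tau\,\theta\Big(\frac{\pi^2}\tau\Big),\qquad \theta(\tau)\le2+\frac{2\pi}\tau,\qquad \log\theta(\tau)\le5e^{-\tau}\quad(\tau\ge1).
$$

Condition on the spectrum of $\mathbf A$, and assume $b\in[b_\infty/2,2b_\infty]$. By unitary invariance, $\mathbf z^\dagger\mathbf A\mathbf z$ has the law of $\|\mathbf z\|^2a$, where $a=\mathbf w^\dagger\mathbf A\mathbf w$ for a uniform unit vector $\mathbf w$. Since $(1-y/4)_+\le\min\{e^{-y/4},\frac e2e^{-y/2}\}$,
$$
ES\le E\Big[\min\Big\{\theta\Big(\frac a{4b}\Big),\ \frac e2\,\theta\Big(\frac a{2b}\Big)\Big\}^K\Big].
$$
Set $\beta=1-1/\alpha$, $a_1=(64\pi b)^\alpha$ and $a_2=16^{-1/\beta}$. We split the expectation into three ranges.

*Range $a\ge a_2$.* The contribution is at most $\theta(a_2/(4b))^K$.

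*Range $a\le a_1$.* Here
$$
\frac e2\,\theta\Big(\frac a{2b}\Big)\le\frac{\pi eb}a\,\theta\Big(\frac{2\pi^2b}{a_1}\Big).
$$
Evaluating $\int e^{-\mathbf x^\dagger\mathbf A\mathbf x}d\mathbf x$ in polar coordinates shows that $Ea^{-K}=1/\det\mathbf A=(\pi eb)^{-K}$. The contribution is thus at most $\theta(2\pi^2b/a_1)^K$.

*Range $a_1<a<a_2$.* The matrix $\mathbf A$ has $K-N$ unit eigenvalues, so $a$ dominates a $\mathrm{Beta}(K-N,N)$ variable. For $m=K-N-1$, this gives $Ea^{-m}\le\binom{K-1}{N}\le2^K$. The contribution is at most
$$
\sup_{a_1<a<a_2}\big[2a^{m/K}(2+8\pi b/a)\big]^K.
$$
With $\beta$ in place of $m/K$, the bracket equals $4a^\beta+16\pi ba^{-1/\alpha}\le1/2$. For fixed $s$, $a_1$ is bounded away from zero and $m/K\to\beta$. The contribution is therefore at most one for large $K$.

The ratios $a_2/b$ and $b/a_1$ are of order $s^{1/\alpha}$ and $s^\beta$, respectively. Hence, for large $s$ and then large $K$,
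$$
ES\le3e^{\varepsilon K},\qquad\varepsilon=\exp(-c_1s^\nu),
$$
with $c_1=c_1(\alpha)>0$. By Markov's inequality, the probability in (8) is at least $e^{-\varepsilon K-o(K)}$, with probability tending to one over $\mathbf H$.

### A.3 Concentration

The function $f(\mathbf u)=\min_{\mathbf z}\|\mathbf A^{1/2}(\mathbf u+\mathbf z)\|$ is 1-Lipschitz. The vector $\mathbf u$ is the image of a standard Gaussian vector under the coordinatewise normal distribution function, which is $(2\pi)^{-1/2}$-Lipschitz. Since $KD=Ef^2$, (2) yields
$$
\sqrt D\le\sqrt b+\sqrt{\varepsilon/\pi}+o(1).
$$
Insert this into (7), and use $R\ge0$ on the exceptional channels. The scheme achieves $C^{\rm dpc}-2\alpha\sqrt{\varepsilon/(\pi b_\infty)}$. Since $1/b_\infty$ grows only polynomially in $s$, the proposition follows. ∎

## Appendix B: Proof of Lemma 5.1

### B.1 Part (a)

Decomposing a centered law into centered two-point laws is a classical device from Skorokhod embedding; see [20]. We need the specific properties of the pairing (4).

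Write $b=a^*$, and let $\phi$ be the standard normal density. Differentiating (4) gives $a\phi(a)|da|=b\phi(b)|db|$. Given the pair $\{a,-b\}$, a standard normal $\xi$ therefore takes these two values with probabilities $b/(a+b)$ and $a/(a+b)$. Its conditional mean is zero, and its conditional variance is $V=ab$, with $EV=1$.

Gibbs' inequality, applied with the probability vector in (4), gives
$$
h_b\Big(\frac a{a+b}\Big)\le\frac V2. \tag{9}
$$
The entropy $H_0$ of $\xi$ given its pair is thus at most $1/2$.

For a lower bound, substitute $g=e^{-a^2/2}$, so that $1-g=e^{-b^2/2}$. Then
$$
H_0=E\log\Big(1+\frac{|\xi|}{|\xi|^*}\Big)=\frac2{\sqrt{2\pi}}\int_{1/2}^1f(a,b)\,dg,
$$
where
$$
f(a,b)=\frac{\log(1+a/b)}a+\frac{\log(1+b/a)}b=\int_0^1\Big(\frac1{b+ta}+\frac1{a+tb}\Big)dt .
$$
The function $f$ is convex and symmetric. The averages $\bar a,\bar b$ over $g\in[1/2,1]$ satisfy $\bar a+\bar b=\sqrt{2\pi}$ and
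$$
\bar a=2\int_0^{c_0}x^2e^{-x^2/2}dx\le2\Big(\frac{c_0^3}3-\frac{c_0^5}{10}+\frac{c_0^7}{56}\Big)<\frac34 .
$$
Jensen's inequality, followed by convexity and symmetry along the line $a+b=\sqrt{2\pi}$, gives
$$
\sqrt{2\pi}\,H_0\ge f(\bar a,\bar b)\ge f\big(\tfrac34,\sqrt{2\pi}-\tfrac34\big)>1.1609 .
$$
Thus $0.463<H_0\le1/2$.

A quadruple is an equal mixture of two mirror pairs. It is centered and has the same variance $V$. If quadruples have total probability $\eta$, then $\mathrm H(\xi|v)=H_0+\eta\log2$.

As $a_0$ runs through $[0.55,0.65]$, $\eta$ increases continuously from zero to at least $0.2\,\phi(0.65)>0.064$. We may therefore choose $a_0$ so that $\mathrm H(\xi|v)=1/2$. This proves (a), with
$$
2\eta\log2<0.074,\qquad\eta<0.054. \tag{10}
$$
Since $0.65^*>1.82$, adjacent points of a quadruple are at least $1.1$ apart.

### B.2 Part (b): weak correlation

Let $y=\sqrt{1-|\rho|^2}$ and $w_1+jw_2=\sqrt2\,e^{j\varphi}X'$, where $\varphi=\arg\rho$. Then
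$$
E[\xi_1w_1+\xi_2w_2]=2|\rho|,\qquad\sum_{i=1}^2E(\xi_i-|\rho|w_i)^2=2y^2. \tag{11}
$$

The Kearns-Saul inequality [21] states that a centered variable on $\{a,-b\}$ satisfies $\log Ee^{\lambda\xi}\le\kappa\lambda^2/2$ for all real $\lambda$, where
$$
\kappa=\frac{b^2-a^2}{\log b^2-\log a^2}\le\frac{4ab+a^2+b^2}6 .
$$
The second inequality is Carlson's bound on the logarithmic mean [22]. The same $\kappa$ is valid for the quadruple $\{\pm a,\pm b\}$.

Let $\zeta=|\xi|^*$, so that $\zeta^2=2\sum_{n\ge1}e^{-n\xi^2/2}/n$. Termwise integration gives
$$
E\zeta^2=\sum_{n\ge1}\frac2{n\sqrt{n+1}}<4.7,\qquad E\xi^2\zeta^2=\sum_{n\ge1}\frac2{n(n+1)^{3/2}}<1.3 .
$$
Within a class, $a^2+b^2=\xi^2+\zeta^2$, $a^2b^2=\xi^2\zeta^2$, and $ab(a^2+b^2)=E[\xi^4|v]+a^2b^2$. Consequently,
$$
E\kappa\le\frac{5+E\zeta^2}6<1.7,\qquad E[\kappa V]\le\frac{3+5E\xi^2\zeta^2}6<1.7 .
$$

Let $\kappa_i$ belong to the class of $\xi_i$. Given $U$, the real and imaginary parts of $X'$ are independent and centered. Hence
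$$
E[\kappa_iw_i^2]=\cos^2\!\varphi\;E[\kappa V]+\sin^2\!\varphi\;E\kappa\le1.7 .
$$
Apply the Donsker-Varadhan inequality, conditionally on $(U,X')$, to the test function $\lambda(\xi_1w_1+\xi_2w_2)$. It gives
$$
\mathrm I(X;X'|U)\ge\sup_\lambda\,(2\lambda|\rho|-1.7\lambda^2)=\frac{1-y^2}{1.7}.
$$
For $y\ge0.7$ this is at least $1-y$, which proves (5) in that range.

### B.3 Part (b): strong correlation

Define $F$ on $[0,1/4]$ by $F(p(1-p))=h_b(p)$; related bounds appear in [23]. For $t=(1-z^2)/4$,
$$
F'(t)=2\sum_{n\ge0}\frac{z^{2n}}{2n+1},\qquad F'(t)+3tF''(t)=\sum_{n\ge0}\frac{4n\,z^{2n}}{(2n+1)(2n+3)}\ge0 .
$$
The first identity shows that $F$ is concave. The second expression is the derivative of $3tF'-2F$, which tends to zero at $t=0$. So $F(t)/t^{2/3}$ is nondecreasing, that is,
$$
F(mt)\le m^{2/3}F(t)\qquad(0\le m\le1). \tag{12}
$$

Condition on a pair, and let $\mu\le V$ be the MMSE of $\xi_i$ given $X'$ within that pair. By concavity, (12) and (9), the entropy of $\xi_i$ given $X'$ is at most
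$$
F\Big(\frac{\mu}{(a+b)^2}\Big)\le\Big(\frac\mu V\Big)^{2/3}h_b\Big(\frac a{a+b}\Big)\le\frac12V^{1/3}\mu^{2/3}. \tag{13}
$$
Revealing the pairs in both coordinates costs $2\eta\log2$. Averaging (13) with Hölder's inequality, and using (10) and (11), we obtain
$$
\mathrm H(X|U,X')\le0.074+y^{4/3}.
$$
The right side is convex in $y$ and is smaller than $y$ at $y=1/6$ and at $y=0.7$. This proves (5) on $[1/6,0.7]$.

For $y\le1/6$ we treat quadruples directly. Any random variable $\xi$ on a quadruple is a constant plus $\sum_{l=1}^3d_lB_l$, where $d_l\ge1.1$ and the $B_l$ are threshold indicators. These indicators are nonnegatively correlated, so $\operatorname{Var}\xi\ge1.21\sum_l\operatorname{Var}B_l$. By (12) with $t=1/4$,
$$
\mathrm H(\xi)\le\log2\sum_l(4\operatorname{Var}B_l)^{2/3}\le3^{1/3}\log2\,\Big(\frac{4\operatorname{Var}\xi}{1.21}\Big)^{2/3}\le\frac12\,88^{1/3}(\operatorname{Var}\xi)^{2/3}.
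$$
By Jensen's inequality, the final bound of (13) thus holds for quadruples with $88$ in place of $V$. Hölder's inequality, (10) and (11) give
$$
\mathrm H(X|U,X')\le(1+88\eta)^{1/3}y^{4/3}\le6^{1/3}y^{4/3}\le y .\qquad∎
$$

## Appendix C: Proof of Proposition 5.2

Let $\delta_K\to0$ sufficiently slowly. By the law of large numbers and Lemma 5.1(a), an i.i.d. sample of $(U,X)$ satisfies both conditions defining $\mathcal T$, as well as $\prod_kP(x_k|u_k)\le e^{-K(1-\delta_K)}$, with probability tending to one. Therefore
$$
|\mathcal T(\mathbf u)|\ge\tfrac12e^{K(1-\delta_K)} \tag{14}
$$
with probability tending to one. Fix an arbitrary sequence of vectors $\mathbf u$ satisfying (14), and write $\mathcal T=\mathcal T(\mathbf u)$.

### C.1 Counting pairs

Let $\rho(\mathbf x,\mathbf x')=\mathbf x'^\dagger\mathbf x/(\|\mathbf x\|\|\mathbf x'\|)$ and $y(\mathbf x,\mathbf x')=\sqrt{1-|\rho(\mathbf x,\mathbf x')|^2}$. We claim that
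$$
\max_{\mathbf x'\in\mathcal T}\sum_{\mathbf x\in\mathcal T}e^{-Ky(\mathbf x,\mathbf x')}\le e^{o(K)}. \tag{15}
$$

Suppose not, and divide the unit disc into $O(K^2)$ cells of diameter at most $1/K$. Along a subsequence we find $\mathbf x'\in\mathcal T$ and sets $\mathcal S\subset\mathcal T$ such that $\rho(\cdot,\mathbf x')$ converges uniformly on $\mathcal S$ to some $\rho$, while
$$
\liminf K^{-1}\log|\mathcal S|>\sqrt{1-|\rho|^2}.
$$

Draw $\mathbf x$ uniformly from $\mathcal S$, and independently draw $\iota$ uniformly from $\{1,\dots,K\}$. Both $(u_\iota,x_\iota)$ and $(u_\iota,x'_\iota)$ converge in law to $(U,X)$, and the second moments of $x_\iota$ and $x'_\iota$ converge to one. Along a further subsequence, $(u_\iota,x_\iota,x_\iota')$ converges in law to a triple $(U,X,X')$ as in Lemma 5.1(b). Uniform integrability gives $E[X\overline{X'}]=\rho$.

Cut the plane along the lines on which $\Re x$ or $\Im x$ equals $0$ or $\pm c_0/\sqrt2$, and let $\ell(x)$ be the cell containing $x$. Distinct points of any $\mathscr B_u$ lie in distinct cells. Hence
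$$
K^{-1}\log|\mathcal S|\le\mathrm H(\ell(x_\iota)|\iota)\le\mathrm H(\ell(x_\iota)|u_\iota,x_\iota').
$$
There are finitely many cells, and their boundaries have Gaussian measure zero. By weak lower semicontinuity of mutual information, the upper limit of the right side is at most $\mathrm H(X|U,X')$. This contradicts (5) and proves (15).

### C.2 The second moment

Call $\mathbf x$ *feasible* if $\|\mathbf H^{-1}\mathbf x\|^2\le K$.

For a fixed $K\times m$ isometry $\mathbf V$, the matrix $\mathbf V^\dagger(\mathbf H\mathbf H^\dagger)^{-1}\mathbf V$ has the law of $K\mathbf W^{-1}$, where $\mathbf W=\mathbf Z\mathbf Z^\dagger$ and $\mathbf Z$ is an $m\times m$ standard complex Gaussian matrix. Indeed, by unitary invariance $\mathbf V$ may be taken to select the first $m$ coordinates. The inverse of that block is the Gram matrix of the first $m$ rows of $\mathbf H$, projected onto the orthogonal complement of the remaining rows.

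Taking $m=1$ shows that $\mathbf x$ is feasible with probability $e^{-\|\mathbf x\|^2}$.

Next let $\mathbf x,\mathbf x'\in\mathcal T$ have Gram matrix $\mathbf G$, and write $[\mathbf x\ \mathbf x']=\mathbf V\mathbf G^{1/2}$ with $m=2$. If both are feasible, then $\operatorname{Tr}(\mathbf G\mathbf W^{-1})\le2$. The Cauchy-Schwarz inequality then gives
$$
2\operatorname{Tr}\mathbf W\ge(\operatorname{Tr}\mathbf G^{1/2})^2=\operatorname{Tr}\mathbf G+2\sqrt{\det\mathbf G}\ge2K(1-\delta_K)\big(1+y(\mathbf x,\mathbf x')\big).
$$
Since $\operatorname{Tr}\mathbf W$ is a sum of four independent unit exponentials, this event has probability at most $e^{-K(1+y(\mathbf x,\mathbf x'))+o(K)}$, uniformly over the pair.

Let $Z$ count the feasible vectors in $\mathcal T$. Using (15),
$$
EZ\ge|\mathcal T|e^{-K-o(K)},\qquad EZ^2\le|\mathcal T|e^{-K+o(K)}.
$$
Together with (14), this gives $\Pr(Z>0)\ge(EZ)^2/EZ^2\ge e^{-o(K)}$.

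### C.3 The achievable rate

The minimum value $f$ in (6) is a 1-Lipschitz function of the standard complex Gaussian matrix $\sqrt K\mathbf H$. It vanishes when $Z>0$, so (2) forces $Ef=o(\sqrt K)$. The sequence $\mathbf u$ was arbitrary subject to (14), and the first assertion follows.

Now let $\mathbf u$ and $\mathbf H$ both be random. Then $(u_\iota,r_\iota)$ converges in law to $(U,X+n)$, with $n\sim\mathcal{CN}(0,\sigma^2)$ independent of $X$. Since $u_\iota$ is independent of $(\iota,\mathbf H)$, we have $E\,R(\mathbf H)\ge\mathrm I(u_\iota;r_\iota)$. Lower semicontinuity gives
$$
\liminf_KE\,R(\mathbf H)\ge\mathrm I(U;X+n)\ge\mathrm I(X;X+n)-\mathrm H(X|U)=\log(1+s)-1 .
$$
The bound on $\Delta(1,s)$ follows from (1). ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Preliminaries

Let $\alpha<1$, $\boldsymbol\Sigma=\mathbf H\mathbf H^\dagger$ and $\mathbf J=\boldsymbol\Sigma^{-1}$. The following standard Wishart limits hold in probability [24]:

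- the extreme eigenvalues of $\boldsymbol\Sigma$ tend to $(1\pm\sqrt\alpha)^2$;
- $K^{-1}\log\det\boldsymbol\Sigma\to-1-(1/\alpha-1)\log(1-\alpha)$;
- $K^{-1}\sum_{k\ne l}|\Sigma_{kl}|^2\to\alpha$;
- $\max_k|(1-\alpha)J_{kk}-1|\to0$, since $N/J_{kk}$ is $\mathrm{Gamma}(N-K+1,1)$.

Choose sets of *regular* channels, with probability tending to one, on which these limits hold uniformly. The other channels contribute $o(1)$ to $E\,R(\mathbf H)$, because $R(\mathbf H)\le\log(1+s\|\mathbf H\|^2)$ and this bound is uniformly integrable.

Fix a regular channel and a scheme. Subtracting the mean, assume $E\mathbf t=\mathbf 0$. In this appendix $\mathbf x=\mathbf H\mathbf t$. For random vectors, write $\langle\mathbf a,\mathbf b\rangle=E[\mathbf a^\dagger\mathbf b]/K$, with norm $\|\cdot\|_*$. The power constraint implies $\langle\mathbf x,\mathbf J\mathbf x\rangle\le1$.

Given $(\mathbf u,\mathbf x)$, draw the coordinates $x_k'$ independently from the laws $P_{x_k|u_k}$. Since the $u_k$ are independent, $\mathbf x'$ has independent centered coordinates. Moreover, $(u_k,x_k')$ has the law of $(u_k,x_k)$. Put
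$$
d(a,b)=\min\{|a-b|,1\},\qquad\bar d=\frac1K\sum_kE\,d(x_k,x_k').
$$

For $L\ge1$, let $\Pi$ denote coordinatewise projection onto the disc of radius $L$. Both $\Pi$ and $\mathrm{id}-\Pi$ are 1-Lipschitz, and
$$
|\Pi a-\Pi b|\le2L\,d(a,b). \tag{16}
$$

### D.2 Proposition 6.1

Suppose the proposition fails. By (1) and a diagonal argument, there is a sequence of regular channels and schemes, with $s\to\infty$ and $K\to\infty$, such that
$$
R\ge\log s+K^{-1}\log\det\boldsymbol\Sigma-o(1). \tag{17}
$$
For any square-integrable $\mathbf z$ independent of $\mathbf n$, expanding the relative entropy $D_{\mathbf z}=\mathrm D(P_{\mathbf z+\mathbf n}\|\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma))$ gives
$$
\frac{\mathrm I(\mathbf z;\mathbf z+\mathbf n)}K=\log s+\frac{\log\det\boldsymbol\Sigma}K+\langle\mathbf z,\mathbf J\mathbf z\rangle-1-\frac{D_{\mathbf z}}K+O(\sigma^2). \tag{18}
$$

*Step 1: $\mathbf x$ is nearly Gaussian.* Independence of the $u_k$ gives $KR\le\mathrm I(\mathbf u;\mathbf r)\le\mathrm I(\mathbf x;\mathbf r)$. Hence $D_{\mathbf x}=o(K)$, by (17) and (18). Talagrand's transportation inequality [25] states that
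$$
W_2^2\big(P,\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)\big)\le\|\boldsymbol\Sigma\|\,\mathrm D\big(P\,\|\,\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)\big).
$$
Since $\sigma\to0$, we can couple $\mathbf x$ with $\mathbf g\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ so that $\|\mathbf x-\mathbf g\|_*\to0$.

*Step 2: $\bar d\to0$.* Fix $\delta\in(0,1)$ and take i.i.d. Bernoulli$(\delta)$ variables $B_k$, independent of everything else. Set $\tilde x_k=x_k'$ if $B_k=1$, and $\tilde x_k=x_k$ otherwise. Let $\tilde{\mathbf r}=\tilde{\mathbf x}+\mathbf n$, with fresh noise.

Let $\chi$ be the condition number of $\boldsymbol\Sigma$, which is bounded. Averaging over $\mathbf B$ and using convexity of the quadratic form,
$$
\langle\tilde{\mathbf x},\mathbf J\tilde{\mathbf x}\rangle\le(1-\delta)\langle\mathbf x,\mathbf J\mathbf x\rangle+\delta\langle\mathbf x',\mathbf J\mathbf x'\rangle+\delta\|\mathbf J\|\,\|\mathbf x-\mathbf x'\|_*^2\le1+5\chi\delta .
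$$
Each $(u_k,\tilde r_k)$ has the law of $(u_k,r_k)$. The chain rule therefore gives
$$
\mathrm I(\tilde{\mathbf x};\tilde{\mathbf r})\ge\mathrm I(\mathbf u;\tilde{\mathbf r})+\mathrm I(\mathbf B;\tilde{\mathbf r}|\mathbf u,\mathbf x,\mathbf x')\ge KR+\sum_k\mathrm I(B_k;\tilde r_k|x_k,x_k').
$$

If $|x_k-x_k'|\ge\sqrt\sigma$, the nearest-point test recovers $B_k$ with error probability at most $e^{-1/(4\sigma)}$. This separation occurs with probability at least $E\,d(x_k,x_k')-\sqrt\sigma$. By Fano's inequality, the last sum is at least $K(h_b(\delta)\bar d-o(1))$.

Comparing with (17) and (18), we obtain $h_b(\delta)\bar d\le5\chi\delta+o(1)$. Since $\delta/h_b(\delta)\to0$ as $\delta\to0$, it follows that $\bar d\to0$.

*Step 3: contradiction.* By (16) and the first two steps,
$$
\|\mathbf x-\mathbf x'\|_*\le2\|\mathbf x-\Pi\mathbf x\|_*+2L\sqrt{\bar d}\le2\|\mathbf g-\Pi\mathbf g\|_*+o(1).
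$$
The coordinates of $\mathbf g$ have bounded variances, so letting $L\to\infty$ shows that $\|\mathbf x'-\mathbf g\|_*\to0$.

Let $\mathbf M$ be the off-diagonal part of $\boldsymbol\Sigma$. Its norm is bounded, so $\langle\mathbf x',\mathbf M\mathbf x'\rangle-\langle\mathbf g,\mathbf M\mathbf g\rangle\to0$. The first term is zero by independence. The second equals $K^{-1}\sum_{k\ne l}|\Sigma_{kl}|^2$, which tends to $\alpha>0$. This is a contradiction. ∎

### D.3 Proposition 6.2

Fix $s\ge1$ and a small $\alpha$. Below, $c$ denotes positive absolute constants. Put
$$
\lambda=1-\alpha,\qquad L=\alpha^{-1/6},\qquad\tau=\frac1K\sum_kE\big[|x_k|^2\,1\{|x_k|>L\}\big].
$$
Let $\mathbf W$ be the off-diagonal part of $\lambda\mathbf J$. For large $K$, regularity gives $\|\mathbf W\|\le3\sqrt\alpha=3L^{-3}$, $\|\mathbf x\|_*^2\le2$, and
$$
\|\mathbf x\|_*^2\le\lambda+|\langle\mathbf x,\mathbf W\mathbf x\rangle|+o(1). \tag{19}
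$$

*Step 1: the energy saved.* Let $\mathbf p=\Pi\mathbf x$, $\mathbf q=\mathbf x-\mathbf p$ and $m_k=E[p_k|u_k]-Ep_k$. The $m_k$ are independent, centered and bounded by $2L$. The remainder $\mathbf z=\mathbf x-\mathbf m$ has coordinates
$$
z_k=(p_k-E[p_k|u_k])+(q_k-Eq_k).
$$
By (16) and Jensen's inequality,
$$
\frac1K\sum_kE|z_k|\le2L\bar d+\frac{2\tau}L,\qquad\|\mathbf z\|_*^2\le8L^2\bar d+2\tau .
$$
Also, $\|\mathbf z\|_*\le2\|\mathbf x\|_*\le3$.

Let $\mathbf f=\mathbf W\mathbf m$. The rows of $\mathbf W$ have norm at most $3L^{-3}$. Hoeffding's inequality, applied to real and imaginary parts, gives $\Pr(|f_k|>t)\le4e^{-t^2L^4/144}$. Hence
$$
E\big[|f_k|^2\,1\{|f_k|>1/(20L)\}\big]\le e^{-cL^2}.
$$
Since $\langle\mathbf m,\mathbf W\mathbf m\rangle=0$, we have $\langle\mathbf x,\mathbf W\mathbf x\rangle=2\Re\langle\mathbf z,\mathbf f\rangle+\langle\mathbf z,\mathbf W\mathbf z\rangle$. Splitting $f_k$ at the level $1/(20L)$ gives, for large $L$,
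$$
\begin{aligned}
|\langle\mathbf x,\mathbf W\mathbf x\rangle|&\le\frac1{10L}\Big(2L\bar d+\frac{2\tau}L\Big)+\frac3{L^3}(8L^2\bar d+2\tau)+e^{-cL^2}\\
&\le\frac{\bar d+\tau}4+e^{-cL^2}.
\end{aligned}\tag{20}
$$

*Step 2: the rate lost to large symbols.* The function $\psi(r)=\frac12(|r|^2-L^2/3)_+$ is convex, and it is at least $|r|^2/3$ for $|r|>L$. Hence $K^{-1}\sum_kE\psi(r_k)\ge\tau/3$. Since $\lambda\le1$,
$$
\int_{\mathbb C}e^{-|r|^2/\lambda+\psi(r)}dr\le\pi\lambda\,(1+e^{-L^2/3}).
$$
Gibbs' inequality yields
$$
\frac1K\sum_k\mathrm h(r_k)\le\log(\pi\lambda)+\frac{\|\mathbf x\|_*^2+\sigma^2}\lambda-\frac\tau3+e^{-L^2/3}. \tag{21}
$$

*Step 3: the rate lost to ambiguity.* Conditionally on $u_k$, apply the Donsker-Varadhan inequality with test function $-d(x_k,r_k)$. Using $e^{-t}\le1-t/2$ on $[0,1]$ and $E\,d(x_k,r_k)\le\sigma$, we get
$$
\mathrm I(x_k;r_k|u_k)\ge-\sigma+\tfrac12E\,d(x_k',r_k)\ge\tfrac12E\,d(x_k,x_k')-\tfrac32\sigma .
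$$
Therefore
$$
\frac1K\sum_k\mathrm h(r_k|u_k)\ge\log(\pi e\sigma^2)+\frac{\bar d}2-\frac32\sigma. \tag{22}
$$

Subtract (22) from (21), and insert (19) and (20). For $\lambda\ge3/4$, the coefficients of $\bar d$ and $\tau$ are nonpositive. Since $\sigma\le1$, this leaves
$$
R\le\log(\lambda s)+e^{-cL^2}+3\sigma+o(1),
$$
uniformly over schemes and regular channels. Multiplying by $\alpha$ and recalling that $L^2=\alpha^{-1/3}$ completes the proof. ∎

## References

[1] B. M. Zaidel, R. R. Müller, A. L. Moustakas and R. de Miguel, "Vector precoding for Gaussian MIMO broadcast channels: Impact of replica symmetry breaking," arXiv:1001.3790.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[3] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[4] B. M. Hochwald, C. B. Peel and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II," *IEEE Trans. Commun.*, 2005.

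[5] D. A. Schmidt, M. Joham and W. Utschick, "Minimum mean square error vector precoding," *Eur. Trans. Telecommun.*, 2008.

[6] R. R. Müller, D. Guo and A. L. Moustakas, "Vector precoding for wireless MIMO systems and its replica analysis," *IEEE J. Sel. Areas Commun.*, 2008.

[7] D. J. Ryan, I. B. Collings, I. V. L. Clarkson and R. W. Heath, "Performance of vector perturbation multiuser MIMO systems with limited feedback," *IEEE Trans. Commun.*, 2009.

[8] A. Razi, D. J. Ryan, I. B. Collings and J. Yuan, "Sum rates, rate allocation, and user scheduling for multi-user MIMO vector perturbation precoding," arXiv:0911.1054.

[9] D. A. Karpuk and P. Moss, "Channel pre-inversion and max-SINR vector perturbation for large-scale broadcast channels," arXiv:1601.08112.

[10] K. Takeuchi, R. R. Müller and T. Kawabata, "Large-system analysis of joint user selection and vector precoding for multiuser MIMO downlink," arXiv:1204.3711.

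[11] M. Stojnic, H. Vikalo and B. Hassibi, "Asymptotic analysis of the Gaussian broadcast channel with perturbation preprocessing," *Proc. ICASSP*, 2006.

[12] Y. Avner, B. M. Zaidel and S. Shamai, "On vector perturbation precoding for the MIMO Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, 2015.

[13] M. Y. Şener, G. Kramer, S. Shamai, R. Böhnke and W. Xu, "Achieving Gaussian vector broadcast channel capacity with scalar lattices," arXiv:2402.04942.

[14] J. Lee and N. Jindal, "High SNR analysis for MIMO broadcast channels: Dirty paper coding vs. linear precoding," arXiv:cs/0612007.

[15] Y. Liu, M. Shao, W.-K. Ma and Q. Li, "Symbol-level precoding through the lens of zero forcing and vector perturbation," arXiv:2103.16283.

[16] C. Guthy, W. Utschick and M. L. Honig, "Large system analysis of sum capacity in the Gaussian MIMO broadcast channel," *IEEE J. Sel. Areas Commun.*, 2013.

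[17] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] J. E. Mazo and A. M. Odlyzko, "Lattice points in high-dimensional spheres," *Monatsh. Math.*, 1990.

[20] I. Pinelis, "Optimal two-value zero-mean disintegration of zero-mean random variables," *Electron. J. Probab.*, 2009.

[21] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," *Proc. UAI*, 1998. A complete proof is in D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, 2013.

[22] B. C. Carlson, "The logarithmic mean," *Amer. Math. Monthly*, 1972.

[23] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, 2001.

[24] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

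[25] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
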